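# The computational cost of common trends in high-dimensional predictive regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cointegration allows persistent predictors to forecast a stationary return. We ask how well this can be exploited, out of sample and in polynomial time, when predictors outnumber observations. Consider a regression with $n$ observations, $s$ relevant predictors among polynomially many, and sub-Gaussian martingale difference errors. The predictors are Gaussian, have nondegenerate innovations and share $d$ stochastic trends. Up to logarithms, the minimax excess squared forecast error, truncated at one, is $s/n$ for every $d$. A forecast built from convex programs attains $\min\{(s+d)/n,(s/n)^{2/3}\}$. Our main result is a converse that assumes the conjectured hardness of sparse principal component analysis with a negative spike. Let $s$ and $d$ be powers of $n$, with at least $n^2$ predictors. Then polynomial-time forecasts reach the minimax exponent if and only if $d\le s$. The exponent of our forecast is the best feasible one whenever $s\ge n^{1/4}$ or $d\le s^2$.

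Keywords: predictive regression, cointegration, common trends, out-of-sample forecasting, computational lower bounds

JEL: C22, C53, C55, G17

## 1 Introduction

This paper studies out-of-sample forecasting with many cointegrated predictors. It shows that common stochastic trends leave the statistically optimal rate unchanged, up to logarithms, but impose a cost on forecasts computed in polynomial time. The second statement is conditional on a published hardness conjecture.

The starting point is Koo, Anderson, Seo and Yao (2020). They observe that stock returns are close to white noise while many of their predictors are highly persistent, so that the regression balances through cointegration. They propose to let the LASSO find the cointegrating combination, with out-of-sample accuracy as the goal. The proposal is attractive because a convex program seems able to replace both cointegration pre-tests and the search over subsets. Their theory allows many stationary predictors but few integrated ones. Can any tractable method keep this promise when the trends are numerous?

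Let $s$ be the number of relevant predictors and $d$ the number of trends. Assume sub-Gaussian martingale difference errors and Gaussian predictors with nondegenerate innovations. We obtain the following worst-case orders for the excess squared forecast error, truncated at one and up to factors $n^{o(1)}$.

| Number of trends | Unlimited computation | Polynomial time |
|---|---|---|
| $d\le s$ | $s/n$ | $s/n$ |
| $s\le d\le s^{2/3}n^{1/3}$ | $s/n$ | $d/n$ |
| $d\ge s^{2/3}n^{1/3}$ | $s/n$ | $(s/n)^{2/3}$ |

Here $s$, $d$ and the number of predictors $p\ge n^2$ are powers of $n$. The upper bounds need no hardness assumption. The optimality of $d/n$ and $(s/n)^{2/3}$ assumes that negative-spike sparse principal component analysis (PCA) is hard, and is proved when $s\ge n^{1/4}$ or $d\le s^2$. In the remaining case the same assumption gives the lower bound $s^2/n$. The threshold $d=s$ is therefore sharp at every polynomial sparsity level.

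In the middle row, a feasible forecast pays one degree of freedom for each trend, although the trends cancel from the true regression. This happens even when returns are Gaussian white noise and the coefficient vector is an exact cointegrating vector.

Section 2 reviews related work and Section 3 sets out the model. Section 4 constructs the forecast and states the results. Section 5 concludes. Appendix A contains the regularity conditions and all proofs.

## 2 Relevant literature

Penalised predictive regression with integrated regressors has been studied in fixed or moderate dimension by Koo et al. (2020), Smeekes and Wijler (2021) and Lee, Shi and Gao (2022). With more unit-root regressors than observations, Mei and Shi (2024) obtain an in-sample error of order $s^2/n$, up to logarithms. They also show that the LASSO, under their tuning, loses the signal in cointegrated regressors. Chen, Liao, Mei and Shi (2026) recover oracle performance when the cointegration matrix is sparse, using the global minimiser of a nonconvex program. We do not require a sparse cointegration matrix, and we treat running time as part of the problem.

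Computational lower bounds for sparse problems go back to Berthet and Rigollet (2013) and Zhang, Wainwright and Jordan (2014). The closest results are those of Buhai, Ding and Tiegel (2024) and Kelner, Koehler, Meka and Rohatgi (2024). They reduce negative-spike sparse PCA to regression with independent observations, and conclude that about $s^2$ observations are needed. We borrow their hardness assumption and their idea of singling out one coordinate of the spiked sample. Their hard designs have a vanishing restricted eigenvalue, which our conditions exclude. Our reduction instead places the spiked sample in the trend loadings, so that the difficulty is generated by the unit roots. Kelner et al. also give an algorithm with error of order $(s^2+d)\ln p/n$ for independent data with $d$ latent factors and arbitrary idiosyncratic variances.

Our forecast combines known devices. Its first step is a Dantzig selector (Candès and Tao, 2007) with differences as instruments, as in Anderson and Hsiao (1981). Its second step is analysed by the recursive least squares arguments of Lai and Wei (1982) and Azoury and Warmuth (2001), with the $\ell_q$ geometry used by Gentile (2003). Exponential weighting of forecasts follows Yang (2004), and pooling over estimation windows follows Pesaran and Timmermann (2007). Proposition 1 is close in spirit to the sparsity regret bounds of Gerchinovitz (2013) and serves as a benchmark.

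## 3 Econometric framework: Predictive regression

We observe $x_0,\dots,x_n\in\mathbb R^p$ and $y_1,\dots,y_n$ from

$$y_t=m_t+u_t,\qquad m_t=\mu+x_{t-1}'\beta, \tag{1}$$

where $\beta$ has at most $s$ nonzero entries and $1\le s\le p$. The vector $x_t$ holds both stationary and integrated predictors, whose identities are unknown. The sizes of $\mu$ and $\beta$ are unrestricted. Throughout, $n\ge20$ and $L=\ln(pn)$.

Let $\mathcal P(s)$ be the class of models satisfying **A1**–**A3** in Appendix A. These require sub-Gaussian martingale difference errors, and predictors that are at most $I(1)$ with stationary sub-Gaussian increments. They also require that no linear combination of predictors be almost perfectly predictable.

The subclass $\mathcal P(s,d)$ adds **A4**, the Gaussian common-trends representation

$$x_t=x^*+\Lambda w_t+z_t. \tag{2}$$

Here $w_t$ is a $d$-dimensional random walk and $z_t$ is a short-memory process, which may be driven by the same shocks.

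The excess mean squared error of a forecast $\hat y$ of $y_{n+1}$ is $\mathrm E(\hat y-m_{n+1})^2$. We use its truncated version

$$R(\hat y)=\mathrm E\,\ell(\hat y-m_{n+1}),\qquad \ell(a)=\min\{a^2,1\}.$$

Lower bounds on $R$ also hold without truncation. An upper bound $R=O(r_n)$ with $r_n\to0$ gives $(\hat y-m_{n+1})^2=O_p(r_n)$.

Polynomial time means polynomial in $n$ and $p$, with randomisation allowed. As usual, we permit real arithmetic, Gaussian sampling and the numerical solution of linear and convex programs.

## 4 Forecasting with and without a computational constraint

Put $T=\lfloor (n-1)/2\rfloor$, $\mathcal T=\{T+2,\dots,2T+1\}$ and $q=L/(L-1)$. Let $K$ be the constant in the regularity conditions. For a window starting at date $\tau\ge1$, define

$$Y_t=y_{\tau+t}-y_\tau,\qquad X_t=x_{\tau+t-1}-x_{\tau-1}.$$

*Step 1.* Let $(\tilde a,\tilde\beta)$ minimise $\|b\|_1$ over $(a,b)$ subject to

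$$|a|\le 2K\sqrt L,\qquad \Big\|\sum_{t=1}^T\Delta X_t\,(Y_t-a-X_t'b)\Big\|_\infty\le 2KL\sqrt T. \tag{3}$$

Break ties by a fixed rule, and set $\tilde\beta=0$ if (3) is infeasible.

*Step 2.* For $t\in\mathcal T$ and each $\lambda$ on the grid $\{2^jL^2: j=0,\dots,\lfloor2\log_2n\rfloor\}$, let $(\hat a,\hat b)$ minimise

$$F_t(a,b)=\sum_{i=T+1}^{t-1}(Y_i-a-X_i'b)^2+\lambda\|b-\tilde\beta\|_q^2. \tag{4}$$

The candidate forecast of $Y_t$ is $f_t^\lambda=\hat a+X_t'\hat b$.

*Step 3.* Give the candidates weights that sum to one and satisfy

$$\pi_t(\lambda)\propto\exp\Big\{-\frac1{4K}\sum_{i\in\mathcal T,\ i<t}(Y_i-f_i^\lambda)^2\Big\}.$$

*Step 4.* For every $t\in\mathcal T$, run these steps up to time $t$ on the window with $\tau=n+1-t$. This yields forecasts $y_\tau+f_t^\lambda$ of $y_{n+1}$ with weights $\pi_t(\lambda)/T$. Let $\hat y^{\rm P}$ be their weighted median.

The procedure runs in polynomial time and uses neither $s$ nor $d$.

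### 4.1 The statistical benchmark

**Proposition 1** *There are constants $c_0,c,C>0$, depending only on $K$, with the following property. If $sL^2\le c_0n$, then for every $d\ge1$,*

$$c\,\frac sn\le\inf_{\hat y}\sup_{\mathcal P(s,d)}R(\hat y)\le\inf_{\hat y}\sup_{\mathcal P(s)}R(\hat y)\le C\,\frac{sL}n .$$

Proof. See Appendix A. ■

With unlimited computation, the number of trends is thus immaterial. The forecast used in the proof searches over all subsets of size $s$.

### 4.2 Rate of convergence in polynomial time

**Proposition 2** *There is a constant $C$, depending only on $K$, such that under **A1**–**A3**,*

$$R(\hat y^{\rm P})\le C\Big(\frac{sL^2}{n}\Big)^{2/3}. \tag{5}$$

*If **A4** also holds, then in addition*

$$R(\hat y^{\rm P})\le C\,\frac{sL^3+dL}{n}. \tag{6}$$

Proof. See Appendix A. ■

Step 1 estimates $\beta$ with $\ell_1$ error of about $s/\sqrt n$. This is not enough for forecasting, because the error is multiplied by trending predictors. Step 2 corrects the resulting drift. The cost of the correction is bounded in (5) by local averaging and in (6) by regression on the trends. The algorithm does not need to know which bound is better.

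### 4.3 A computational lower bound

Draw $v$ uniformly from the vectors in $\{-1,0,1\}^{p-1}$ with $k$ nonzero entries, and put $\bar v=(1,v')'$. Negative-spike sparse PCA asks whether a sample of independent vectors comes from the null law $\mathcal N(0,I_p)$ or from the spiked law

$$\mathcal N(0,\ I_p-\vartheta\,\bar v\bar v'),\qquad \vartheta=\frac{1-k^{-6}}{k+1}. \tag{7}$$

**Assumption H** *Let $k\to\infty$, with $p>k$ polynomially bounded in $k$. If the sample size is $o(\min\{p,k^{2-\varepsilon}\})$ for some $\varepsilon>0$, then no polynomial-time test has both error probabilities tending to zero.*

This is the polynomial-time form of the hardness assumption of Buhai et al. (2024), at spike strength $1-k^{-6}$. They support it with low-degree and statistical query lower bounds. Kelner et al. (2024) make a closely related conjecture. Assumption H is unproved.

**Proposition 3** *Suppose that Assumption H holds. Let $s=\lfloor n^\alpha\rfloor$ and $d=\lfloor n^\gamma\rfloor$ with $0<\alpha<1$ and $\gamma>\alpha$. Let $p\ge n^2$ be a fixed integer power of $n$. Then there is no $\delta>0$ and no polynomial-time forecast with*

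$$\sup_{\mathcal P(s,d)}R(\hat y)=O\Big(n^{-\delta}\min\Big\{\frac dn,\ \Big(\frac sn\Big)^{2/3},\ \frac{s^2}n\Big\}\Big).$$

*This remains true if the supremum is restricted to models in which $y_t$ is i.i.d. $\mathcal N(0,1)$ and $\Lambda'\beta=0$.*

Proof. See Appendix A. ■

The proposition covers every polynomial-time method, whether it is based on penalisation, factors or forecast combination.

In the models used in the proof, one predictor carries most of the signal but also contains a trend. A sparse basket of other predictors removes this trend exactly, and finding the basket is hard. Without it, the forecaster must estimate $d$ loadings at a cost of $d/n$. The stationary parts of the basket are correlated with future returns and could give it away. The reduction can reproduce this correlation as long as $d^3$ is polynomially smaller than $ns^2$, which is where the bounds (5) and (6) cross.

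Define the *feasible exponent* as the supremum of those $r$ for which some polynomial-time forecast has $\sup_{\mathcal P(s,d)}R=O(n^{-r})$. Without the time restriction, this exponent is $1-\alpha$ by Proposition 1.

**Theorem 1** *Suppose that Assumption H holds. Let $s=\lfloor n^\alpha\rfloor$ and $d=\lfloor n^\gamma\rfloor$ with $0<\alpha<1$ and $\gamma\ge0$. Let $p\ge n^2$ be a fixed integer power of $n$.*

*(i) The feasible exponent over $\mathcal P(s,d)$ equals $1-\alpha$ if and only if $\gamma\le\alpha$.*

*(ii) If $\alpha\ge1/4$ or $\gamma\le2\alpha$, the feasible exponent is attained by $\hat y^{\rm P}$ and equals*

$$\begin{cases}1-\alpha,&\gamma\le\alpha,\\ 1-\gamma,&\alpha\le\gamma\le(1+2\alpha)/3,\\ 2(1-\alpha)/3,&\gamma\ge(1+2\alpha)/3.\end{cases}$$

Proof. See Appendix A. ■

For example, take $s=\sqrt n$ and at least $n^{2/3}$ trends. Up to logarithms, exhaustive search attains $n^{-1/2}$ and $\hat y^{\rm P}$ attains $n^{-1/3}$. Under Assumption H, no polynomial-time forecast improves on the exponent $1/3$.

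## 5 Conclusion

Under Assumption H and the conditions of Theorem 1, cointegration can be exploited at the minimax exponent in polynomial time exactly when the trends do not outnumber the relevant predictors. Systems with few trends, such as those of Koo et al. (2020), lie on the favourable side of this threshold.

The results concern worst-case risk, and special structure in the loadings may permit faster rates. One region remains unresolved. For $\alpha<1/4$ and $\gamma>2\alpha$, we show only that the feasible exponent lies between the value in Theorem 1(ii) and $1-2\alpha$.

## A Proofs

Fix $K\ge25$. The processes $x_t$ and $u_t$ are adapted to a filtration $\mathcal F_t$.

**Assumptions**

**A1** The sequence $(\Delta x_t,u_t)_{t\ge1}$ is strictly stationary, and $\mathrm E[\exp(au_t)\mid\mathcal F_{t-1}]\le\exp(Ka^2/2)$ for all real $a$.

**A2** $\mathrm E\exp\{(x_{jt}-x_{j,t-h})^2/(Kh)\}\le2$ for all $j$ and $1\le h\le t$.

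**A3** $\Pr\{K(b'\Delta x_t)^2\ge\|b\|_2^2\mid\mathcal F_{t-1}\}\ge1/K$ for all $b\in\mathbb R^p$ and $t\ge1$.

**A4** Equation (2) holds with $w_t=\eta_1+\dots+\eta_t\in\mathbb R^d$ and $z_t=\sum_{l\ge0}(\Gamma_l\eta_{t-l}+\Psi_l\zeta_{t-l})$. The vectors $(\eta_t,\zeta_t)$, $t\in\mathbb Z$, are i.i.d. standard Gaussian. For every $j$, the $j$th rows satisfy $\|\Lambda_j\|_2\le K$ and $\sum_l(\|\Gamma_{lj}\|_2+\|\Psi_{lj}\|_2)\le K$.

**Remark 1** *Conditions **A1**–**A3** involve no mixing rate or compatibility condition, and they allow $u_t$ to be correlated with $\Delta x_t$. For Gaussian predictors, **A3** amounts to a lower bound on the eigenvalues of the innovation covariance matrix. The classes $\mathcal P(s,d)$ increase with $d$, since $\Lambda$ may have zero columns.*

Constants $c,C$ depend only on $K$, and $\|\cdot\|$ is the Euclidean norm. By **A2** and Jensen's inequality,

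$$\mathrm E\|x_t-x_{t-h}\|_\infty^2\le Kh\ln(2p)\le KhL. \tag{8}$$

For a fixed window, write $U_t=u_{\tau+t}$ and $\mathcal G_t=\mathcal F_{\tau+t}$. Then

$$Y_t=M_t+U_t,\qquad M_t=-U_0+X_t'\beta=m_{\tau+t}-y_\tau .$$

With $C_1$ from Lemma 1, define

$$\mathcal E=\{\|\tilde\beta-\beta\|_1\le C_1sL/\sqrt n,\ |U_0|\le2K\sqrt L\}\in\mathcal G_T .$$

For $t\in\mathcal T$, let $J_t$ be the indicator that $\mathcal E$ holds and $\max_{1\le i\le t}\|\Delta X_i\|_\infty^2\le2KL$. Define the leverage

$$H_t=\min_{\omega:\ \sum_i\omega_i=1}\Big\{\|\omega\|^2+\frac{8L}\lambda\Big\|X_t-\sum_{i=T+1}^{t-1}\omega_iX_i\Big\|_\infty^2\Big\}. \tag{9}$$

Both $J_t$ and $H_t$ are $\mathcal G_{t-1}$-measurable, and $J_t$ is nonincreasing. The constant $c_0\le1$ is taken sufficiently small throughout.

### A.1 Propositions

**Proof of Proposition 1.** For the upper bound, replace the candidates of Step 2 by

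$$a+X_{t,S}'(\tilde\beta_S+b).$$

Here $S$ ranges over subsets of size $s$, the scalar $a$ over multiples of $1/n$ with $|a|\le2K\sqrt L$, and the entries of $b$ over multiples of $n^{-2}$ in $[-n,n]$. The logarithm of the number of candidates is at most $CsL$.

On $\mathcal E$ we have $\|\tilde\beta-\beta\|_\infty\le n$. Hence some $\mathcal G_T$-measurable candidate has intercept error at most $1/n$ and $\ell_1$ slope error at most $s/n^2\le1/n$. By (8), the expected sum of its squared errors on $\mathcal E$ is at most $2T(1+KnL)/n^2\le CL$. Lemma 3 gives the upper bound.

For the lower bound, let $x_t$ and $u_t$ be independent standard Gaussian white noises, and let $\mu=0$. Give the first $s$ coefficients the prior $\mathcal N(0,I_s/n)$ and set the rest to zero. These models lie in $\mathcal P(s,d)$.

Let $\bar x_t$ contain the first $s$ predictors. The posterior of $m_{n+1}$ is Gaussian. By Cauchy–Schwarz, its variance satisfies

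$$\bar x_n'\Big(nI+\sum_{t<n}\bar x_t\bar x_t'\Big)^{-1}\bar x_n\ge\frac{\|\bar x_n\|^2}{n+\sum_{t<n}(\bar x_t'\bar x_n)^2/\|\bar x_n\|^2}.$$

The right side has the law of $\chi_s^2/(n+\chi_n^2)$ with independent chi-square variables. It exceeds $s/(6n)$ with probability bounded away from zero. A Gaussian variable lies within half a standard deviation of any given point with probability less than $1/2$. The Bayes risk is therefore at least $cs/n$. ■

**Proof of Proposition 2.** Put $\epsilon=sL^2/n$. If $\epsilon>c_0$, both bounds follow from $R\le1$. Otherwise Lemmas 2 and 3 give, for every $\lambda$ on the grid,

$$nR(\hat y^{\rm P})\le C\Big\{L+\frac{\lambda s^2L^2}n+\sum_{t\in\mathcal T}\mathrm E\min(H_t,1)\Big\}. \tag{10}$$

Let $h=\lceil\epsilon^{-2/3}\rceil\le n$. In (9), put equal weights on the last $\min(h,t-T-1)$ observations. By (8),

$$\sum_{t\in\mathcal T}\mathrm EH_t\le T/h+1+\ln T+8KTL^2h/\lambda .$$

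Choose $\lambda$ within a factor of two of $L^2h^2$. The right side of (10) is then at most $C(L+nh^2\epsilon^2+n/h)\le Cn\epsilon^{2/3}$. This proves (5).

For (6), we may assume $d\le n$. Since $L^2\le n/s\le n$, the grid contains a $\lambda$ within a factor of two of $n/s$. For this value, Lemma 4 bounds the right side of (10) by $C(sL^3+dL)$. ■

**Proof of Proposition 3.** Suppose that such a forecast exists. The classes increase with $d$, so we may lower $\gamma$ and $\delta$ until

$$\alpha+\delta<\gamma<\min\{2\alpha,(1+2\alpha)/3\},\qquad \sup R(\hat y)=O(n^{-\delta}d/n).$$

Put $k=s-1$, which takes every large integer value as $n$ grows. Put $N=\lfloor n^\nu\rfloor$, where

$$\max\{\gamma,\ \alpha+(3\gamma-1)/2\}<\nu<2\alpha. \tag{11}$$

Then $d\le N$, and $2N=o(\min\{p,k^{2-\varepsilon}\})$ for some $\varepsilon>0$. We construct a consistent polynomial-time test for (7) from $2N$ observations.

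*The test.* Arrange the observations in two $N\times p$ matrices $(g,G)$ and $(g^*,G^*)$, whose first columns are $g$ and $g^*$. Draw independently:

- a vector $\phi\sim\mathcal N(0,dn^{-2}I_d)$;
- a standard Gaussian random walk $w_0=0,w_1,\dots,w_n$ in $\mathbb R^d$;
- standard Gaussian vectors $\mathbf y=(y_1,\dots,y_{n+1})'$, $(e_0,\dots,e_n)'$ and $\xi_0\in\mathbb R^{p-1}$;
- a standard Gaussian matrix $\Xi$ of size $(n+1)\times(p-1)$.

From $(g,\phi)$, compute a $d\times N$ matrix $O$ with orthonormal rows such that $Og=\|g\|\phi/\|\phi\|$. The first $d$ rows of a Householder reflection will do. Set

$$A=\frac{OG}{\sqrt d},\qquad \kappa=\frac{\sqrt d\,\|\phi\|}{\|g\|},\qquad \bar\vartheta=\frac{\vartheta}{1-\vartheta},\qquad \rho=\min\Big\{\frac12,\ \frac{\kappa\|\mathbf y\|}{\bar\vartheta\|g^*\|}\Big\}.$$

With $\bar y=\mathbf y/\|\mathbf y\|$, set

$$\xi=-\rho\,\frac{G^{*\prime}g^*}{\|g^*\|}+\sqrt{1-\rho^2}\,\xi_0,\qquad Z=\bar y\xi'+(I-\bar y\bar y')\Xi .$$

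Let $Z_0',\dots,Z_n'$ be the rows of $Z$. Define the first predictor and the remaining ones by

$$x_{1t}=\phi'w_t+y_{t+1}+e_t,\qquad x_{-1,t}=A'w_t+Z_t. \tag{12}$$

Compute $\hat y$ from $x_0,\dots,x_n,y_1,\dots,y_n$, and put

$$S=\hat y-\tfrac12(x_{1n}-\phi'w_n).$$

Declare the sample spiked if $S^2\le n^{-\delta/2}d/n$.

*The null law.* Given $(g,g^*,\phi,w,\mathbf y,e)$, the matrix $OG$ and the vector $\xi$ are independent and standard Gaussian. Hence $Z$ is standard Gaussian, and $(A,Z)$ is independent of $(\phi,w,\mathbf y,e)$.

Condition on $A$, $Z$, $w$, the forecaster's data and its randomisation. The information on $\phi$ consists of the observations $\phi'w_t+e_t$ for $t<n$, and of $\phi'w_n$ observed with noise variance two. Thus $\phi$ is conditionally Gaussian with precision matrix

$$\Omega=\frac{n^2}dI_d+\sum_{t<n}w_tw_t'+\frac12w_nw_n'. \tag{13}$$

It follows that $S$ is conditionally Gaussian with variance $w_n'\Omega^{-1}w_n/4$. The conditional probability of declaring a spike is at most

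$$C\Big\{\frac{n^{-\delta/2}d/n}{w_n'\Omega^{-1}w_n}\Big\}^{1/2}.$$

This is $o_p(1)$ by Lemma 5, so the error probability under the null tends to zero.

*The spiked law: orders of magnitude.* We have $\bar\vartheta k\le1$ and $\bar\vartheta k\to1$. The norms $\|\phi\|$, $\|g\|$, $\|g^*\|$ and $\|\mathbf y\|$ are equivalent in probability to $d/n$, $\sqrt N$, $\sqrt N$ and $\sqrt n$. By (11) and $N=o(k^2)$,

$$\rho=O_p\Big(\frac{d^{3/2}k}{\sqrt n\,N}\Big)=o_p(1),\qquad \kappa^2k=O_p\Big(\frac{d^3k^2}{nN^2}\cdot\frac N{kn}\Big)=o_p(s/n). \tag{14}$$

The entries of $g+Gv$ have variance $(k+1)k^{-6}$. Define

$$\psi=\phi+\kappa Av=\frac{\|\phi\|}{\|g\|}\,O(g+Gv).$$

Since $d=o(k^2)$,

$$n\|\psi\|=O_p(dk^{-5/2})=o_p(1). \tag{15}$$

Given $(v,g)$, the rows of $G$ are independent with laws $\mathcal N(-\bar\vartheta g_iv,\ I-\bar\vartheta vv')$. The same holds for $(g^*,G^*)$. Given $(v,g,\phi)$, each column of $A$ is therefore Gaussian, with covariance at most $I_d/d$ and a mean of norm at most $\bar\vartheta\|g\|=o_p(1)$. Since $d/\ln p\to\infty$, a chi-square tail bound shows that all columns of $A$ have norm at most two with probability tending to one.

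*The spiked law: an exact predictive regression.* Given $\mathcal H=(v,g,G,g^*,\phi)$, define a model $P_{\mathcal H}$ by

$$x_t=\Lambda w_t+z_t,\qquad z_t=\theta y_{t+1}+\varepsilon_t,\qquad \theta=\begin{pmatrix}1\\ \kappa v\end{pmatrix},\qquad \Lambda'=(-\kappa Av,\ A).$$

Here $y_t$, $\varepsilon_t$ and $\Delta w_t$ are independent standard Gaussian white noises.

Put $\beta=\theta/(1+\|\theta\|^2)$, which has $s$ nonzero entries. Since $\Lambda'\beta=0$, we have $x_t'\beta=z_t'\beta=\mathrm E[y_{t+1}\mid z_t]$. The errors $u_{t+1}=y_{t+1}-x_t'\beta$ are i.i.d. Gaussian with variance below one, and are independent of the processes $w$ and $z$. So (1) and **A1** hold for the filtration generated by $(w_t,z_t,u_t)$.

With probability tending to one, $\kappa\le1$ and every row of $\Lambda$ has norm at most two. For the first row this follows from $-\kappa Av=\phi-\psi$. On this event **A4** holds. Also $\operatorname{Var}(x_{jt}-x_{j,t-h})\le8h$, which gives **A2** because $K\ge25$. Finally, $b'\Delta x_t$ is conditionally Gaussian with variance at least $\|b\|^2$, which gives **A3**. Hence $P_{\mathcal H}$ belongs to the restricted class in the proposition.

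*The spiked law: comparison with the simulated data.* Condition on $(\mathcal H,w,\mathbf y)$ and suppose that $\rho<1/2$. Under both (12) and $P_{\mathcal H}$, the first predictor is then independent of the others.

The path of the first predictor is Gaussian with identity covariance in both cases. The two means differ by $(\psi'w_t)_{t\le n}$. By (15), this vector has norm $O_p(n\|\psi\|)=o_p(1)$.

Under $P_{\mathcal H}$, the stationary parts of the other predictors form the matrix $\kappa\mathbf yv'$ plus standard Gaussian noise. This has the law of $\bar y\xi'+(I-\bar y\bar y')\Xi$ with $\xi\sim\mathcal N(\kappa\|\mathbf y\|v,I)$. In the simulation, the conditional law of $G^*$ and the choice of $\rho$ give

$$\xi\sim\mathcal N\big(\kappa\|\mathbf y\|v,\ I-\rho^2\bar\vartheta vv'\big).$$

The means agree. The variances differ in one direction only, and by at most $\rho^2=o_p(1)$.

The conditional total variation distance between the two laws is therefore $o_p(1)$. It is bounded by one, so its expectation tends to zero. We may thus compute the power of the test as if the data came from $P_{\mathcal H}$.

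*The spiked law: power.* Under $P_{\mathcal H}$ we have $x_{1n}-\phi'w_n=z_{1n}-\psi'w_n$. With $\iota=(1,0,\dots,0)'$,

$$S=(\hat y-m_{n+1})+(\beta-\iota/2)'z_n+\psi'w_n/2 .$$

By the risk bound and Markov's inequality, the square of the first term is $O_p(n^{-\delta}d/n)$. When $\kappa^2k\le1$, we have $\|\beta-\iota/2\|^2\le\kappa^2k$ and $\operatorname{Var}(z_n)\preceq3I$. So the square of the second term is $o_p(s/n)$ by (14). The square of the third is $o_p(1/n)$ by (15).

Since $\alpha+\delta<\gamma$, we obtain $S^2=O_p(n^{-\delta}d/n)$. The test declares a spike with probability tending to one, which contradicts Assumption H. ■

**Proof of Theorem 1.** By Proposition 2, the feasible exponent is at least the value displayed in (ii). By Proposition 1, it is at most $1-\alpha$. This settles the case $\gamma\le\alpha$.

If $\gamma>\alpha$, Proposition 3 bounds it above by $1-\min\{\gamma,(1+2\alpha)/3,2\alpha\}$. This is less than $1-\alpha$, which proves (i). The term $2\alpha$ can be dropped from the minimum when $\alpha\ge1/4$ or $\gamma\le2\alpha$, which proves (ii). ■

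### A.2 Lemmata

**Lemma 1** *Under **A1**–**A3**, there are constants $c_0,C_1$ such that $sL^2\le c_0n$ implies $\Pr(\mathcal E^c)\le7/n$ and $\Pr(J_{2T+1}=0)\le9/n$.*

**Proof of Lemma 1.** By Jensen's inequality and **A2**, $\mathrm E\exp\{\sum_{t\le T}(\Delta X_{jt})^2/(KT)\}\le2$. Hence, outside an event of probability $2/n$,

$$\max_j\sum_{t\le T}(\Delta X_{jt})^2\le KLT. \tag{16}$$

The exponential supermartingale given by **A1** yields

$$\Pr\Big\{\Big|\sum_{t\le T}\Delta X_{jt}U_t\Big|>2KL\sqrt T\ \text{and (16) holds}\Big\}\le2\exp(-2L).$$

Also $\Pr\{|U_0|>2K\sqrt L\}\le2/n$. So, with probability at least $1-6/n$, (16) holds and $(-U_0,\beta)$ satisfies (3).

Put $c_1=1/(2K^2)$ and $Q(b)=\sum_{t\le T}(b'\Delta X_t)^2-c_1T\|b\|^2$. Fix $b$. By the Azuma–Hoeffding inequality, at least $T/(2K)$ of the events in **A3** occur, except with probability $\exp(-c_1T)$. In that case $Q(b)\ge0$.

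Let $r=\lfloor c_1T/(2L)\rfloor\ge2$. There are at most $(2p)^r\le\exp(c_1T/2)$ averages of $r$ signed coordinate vectors. With probability at least $1-1/n$, the form $Q$ is nonnegative at all of them.

We extend this by Maurey's sampling argument, as in Oliveira (2016). Given $\|b\|_1=1$, let $\bar b$ be the average of $r$ i.i.d. signed coordinate vectors with mean $b$. Taking expectations over this sampling only, and using (16),

$$0\le\mathrm EQ(\bar b)\le(1-1/r)Q(b)+KLT/r.$$

Therefore, for all $b$,

$$\sum_{t\le T}(b'\Delta X_t)^2\ge c_1T\|b\|^2-CL^2\|b\|_1^2. \tag{17}$$

Now take $b=\tilde\beta-\beta$. Since $\|\tilde\beta\|_1\le\|\beta\|_1$, we have $\|b\|_1\le2\sqrt s\|b\|$. For small $c_0$, the right side of (17) is then at least $c_1T\|b\|_1^2/(8s)$.

Put $a_t=\tilde a+U_0+X_t'b$. Subtracting the constraints (3) at the two feasible points gives $\|\sum_t\Delta X_ta_t\|_\infty\le4KL\sqrt T$ and $|a_0|\le4K\sqrt L$. Summation by parts gives

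$$\sum_{t\le T}(b'\Delta X_t)^2=2\sum_{t\le T}a_t\Delta a_t-a_T^2+a_0^2\le8KL\sqrt T\|b\|_1+16K^2L .$$

The upper and lower bounds together imply $\|b\|_1\le C_1sL/\sqrt n$. This proves the first claim.

By **A2**, the other condition defining $J_{2T+1}$ fails with probability at most $2pn\exp(-2L)\le2/n$. ■

**Lemma 2** *Under **A1**, for every $\lambda\ge L^2$,*

$$\mathrm E\sum_{t\in\mathcal T}J_t(f_t^\lambda-M_t)^2\le C\Big\{1+\frac{\lambda s^2L^2}n+\sum_{t\in\mathcal T}\mathrm E\min(H_t,1)\Big\}.$$

**Proof of Lemma 2.** For $1<q\le2$, the function $\|\cdot\|_q^2$ exceeds its tangent plane, at displacement $b$, by at least $(q-1)\|b\|_q^2$ (Ball, Carlen and Lieb, 1994). Let $V_t=\min F_t$. Since $q-1\ge1/L$,

$$F_t(\hat a+a,\hat b+b)-V_t\ge Q_t(a,b):=\sum_{i=T+1}^{t-1}(a+X_i'b)^2+\frac\lambda L\|b\|_q^2 .$$

If $\sum_i\omega_i=1$, then

$$a+X_t'b=\sum_i\omega_i(a+X_i'b)+\Big(X_t-\sum_i\omega_iX_i\Big)'b.$$

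The norm dual to $\|\cdot\|_q$ is $\|\cdot\|_L\le p^{1/L}\|\cdot\|_\infty\le\sqrt8\|\cdot\|_\infty$. Hölder's inequality and Cauchy–Schwarz thus give $(a+X_t'b)^2\le H_tQ_t(a,b)$. Writing $D_t=f_t^\lambda-M_t$, we obtain

$$V_{t+1}-V_t\ge\min_{r\in\mathbb R}\Big\{\frac{r^2}{H_t}+(U_t-D_t-r)^2\Big\}=\frac{(U_t-D_t)^2}{1+H_t}.$$

Sum up to the last $t$ with $J_t=1$, and bound the final minimum by the value of the criterion at $(-U_0,\beta)$. Since $V_{T+2}=0$ and $\|\cdot\|_q\le\|\cdot\|_1$,

$$\sum_tJ_t\frac{(U_t-D_t)^2}{1+H_t}\le\frac{C_1^2\lambda s^2L^2}n+U_{T+1}^2+\sum_tJ_tU_t^2 .$$

Given $\mathcal G_{t-1}$, the error $U_t$ has mean zero and variance at most $K$. Taking expectations gives

$$\mathrm E\sum_t\frac{J_tD_t^2}{1+H_t}\le\frac{C_1^2\lambda s^2L^2}n+K+K\sum_t\mathrm E\frac{H_t}{1+H_t}.$$

Finally, placing all weight in (9) on $i=t-1$ shows that $H_t\le1+16K$ when $J_t=1$. ■

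**Lemma 3** *Assume **A1**–**A3** and $sL^2\le c_0n$. Let $\mathcal A$ be a finite set. For $a\in\mathcal A$, let $f_t^a$ be a fixed function of $(Y_i)_{i<t}$ and $(X_i)_{i\le t}$. Let $\hat y$ result from Steps 3 and 4 applied to these candidates. Then, for any $\mathcal G_T$-measurable $a^*\in\mathcal A$,*

$$nR(\hat y)\le C\Big\{1+\ln|\mathcal A|+\mathrm E\sum_{t\in\mathcal T}J_t(f_t^{a^*}-M_t)^2\Big\}.$$

**Proof of Lemma 3.** Put $D_t^a=f_t^a-M_t$ and $\bar\ell_t=\sum_a\pi_t(a)\ell(D_t^a)$. At least half of the total weight lies on forecasts whose loss is no smaller than that of the weighted median. By **A1**, the law of $(Y_t,X_t,M_t)_t$ does not depend on $\tau$. Hence, for any single window, Lemma 1 gives

$$R(\hat y)\le\frac2T\,\mathrm E\sum_t\bar\ell_t\le\frac2T\,\mathrm E\sum_tJ_t\bar\ell_t+\frac{18}n. \tag{18}$$

Define

$$\Pi_t=\sum_a\exp\Big\{-\frac1{4K}\sum_{i\in\mathcal T,\ i\le t}J_i\big[(D_i^a)^2-2D_i^aU_i\big]\Big\}.$$

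When $J_t=1$, the summands of $\Pi_{t-1}$ are proportional to $\pi_t(a)$. Then **A1** gives

$$\mathrm E[\Pi_t/\Pi_{t-1}\mid\mathcal G_{t-1}]\le\sum_a\pi_t(a)\exp\{-(D_t^a)^2/(8K)\}\le1-c\bar\ell_t .$$

So $\Pi_t\exp(c\sum_{i\le t}J_i\bar\ell_i)$ is a supermartingale starting at $|\mathcal A|$.

We may assume that the right side of the lemma is finite. Keep only the summand $a^*$ at the final date and apply Jensen's inequality. The terms $J_tD_t^{a^*}U_t$ have mean zero, so

$$c\,\mathrm E\sum_tJ_t\bar\ell_t\le\ln|\mathcal A|+\frac1{4K}\mathrm E\sum_tJ_t(D_t^{a^*})^2 .$$

Substituting into (18) completes the proof. ■

**Lemma 4** *Under **A4**, if $d\le n$ and $L\le n$, then*

$$\sum_{t\in\mathcal T}\mathrm E\min(H_t,1)\le C(dL+nL^3/\lambda).$$

**Proof of Lemma 4.** Let $W_i=w_{\tau+i-1}-w_{\tau-1}$. Let $\omega$ minimise $\|\omega\|^2+\|W_t-\sum_i\omega_iW_i\|^2$ subject to $\sum_i\omega_i=1$, and call the minimum $h_t$. The formula for the minimum-norm solution of a linear system gives $h_t=\bar W_t'B_t^{-1}\bar W_t$, where

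$$\bar W_i=(1,W_i')',\qquad B_t=\operatorname{diag}(0,I_d)+\sum_{i=T+1}^{t-1}\bar W_i\bar W_i' .$$

We have $\det B_{T+2}=1$ and $\det B_{t+1}=(1+h_t)\det B_t$. The arithmetic–geometric mean inequality and Jensen's inequality yield

$$\sum_t\mathrm E\min(h_t,1)\le2\,\mathrm E\ln\det B_{2T+2}\le2(d+1)\ln\frac{\mathrm E\operatorname{tr}B_{2T+2}}{d+1}\le CdL. \tag{19}$$

Put $\bar\omega=\omega/\|\omega\|$ and $\xi=\sum_i\bar\omega_iz_{\tau+i-1}$. Then

$$\Big\|X_t-\sum_i\omega_iX_i\Big\|_\infty\le K\sqrt{h_t}+\|z_{\tau+t-1}\|_\infty+\sqrt{h_t}\,\|\xi\|_\infty. \tag{20}$$

The weights and $z$ are dependent, and we handle this by symmetry. Write $[V]_L=(\mathrm E|V|^L)^{1/L}$. We use two standard bounds (Vershynin, 2018, Theorems 3.4.6 and 4.4.5). A coordinate $V$ of a uniform unit vector in $\mathbb R^d$ has $[V]_L\le C\sqrt{L/d}$. The operator norm $V$ of a standard Gaussian matrix with at most $n$ rows and columns has $[V]_L\le C(\sqrt n+\sqrt L)$.

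Applying one orthogonal transformation to all the $\eta_t$ leaves $\omega$ unchanged. Hence, for each lag $l$, the vector $\sum_i\bar\omega_i\eta_{\tau+i-1-l}$ is spherically symmetric. Its length is independent of its direction, and is at most the operator norm of the matrix with rows $\eta_{\tau+i-1-l}'$. Thus

$$\Big[\Gamma_{lj}\sum_i\bar\omega_i\eta_{\tau+i-1-l}\Big]_L\le C\|\Gamma_{lj}\|\sqrt{nL/d}.$$

The $\zeta_t$ are independent of $\omega$, so the corresponding term for $\Psi_{lj}$ is at most $C\|\Psi_{lj}\|\sqrt L$. Minkowski's inequality gives $[\xi_j]_L\le C\sqrt{nL/d}$. Also $[z_{j,\tau+t-1}]_L\le C\sqrt L$.

Apply Markov's inequality and a union bound, using $p\exp(-L)=1/n$. With probability at least $1-2/n$, the square of (20) is at most $CL(1+h_tn/d)$. On this event,

$$\min(H_t,1)\le\frac{CL^2}\lambda+\Big(1+\frac{CnL^2}{\lambda d}\Big)\min(h_t,1).$$

Take expectations, sum over $t$ and use (19). ■

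**Lemma 5** *Let $\Omega$ be defined by (13), with $d\to\infty$ and $d\le n$. Then $(w_n'\Omega^{-1}w_n)^{-1}=O_p(n/d)$.*

**Proof of Lemma 5.** Let $h=\lceil2n/d\rceil$. There are at most $d/2$ nonnegative dates of the form $n-jh$ with $j\ge1$. Let $b$ be the projection of $w_n$ onto the orthogonal complement of the values of $w$ at these dates.

The vector $b$ is also the projection of the independent increment $w_n-w_{n-h}$. So $\|b\|^2/h$ is conditionally chi-square with at least $d/2$ degrees of freedom. It follows that $\|b\|^{-2}=O_p(1/n)$. Moreover, $b'w_n=\|b\|^2$.

Condition on $w$ at these dates and at $0$ and $n$. Between consecutive conditioning dates, $w$ is a Gaussian bridge of length at most $h$. Thus $b'w_t$ has conditional variance at most $h\|b\|^2$. Its conditional mean is zero for $t\le n-h$, and at most $\|b\|^2$ in absolute value afterwards. The conditional expectation of $b'\Omega b$ is therefore at most

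$$(n^2/d+nh)\|b\|^2+h\|b\|^4 .$$

By Cauchy–Schwarz and Markov's inequality,

$$(w_n'\Omega^{-1}w_n)^{-1}\le\frac{b'\Omega b}{\|b\|^4}=O_p\Big(\frac{n^2/d+nh}n+h\Big)=O_p(n/d).\qquad■$$
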